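# Quantized convergence rates for the central path of control constrained semilinear elliptic problems in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which convergence rates are possible for the logarithmic central path of a semilinear elliptic control problem with a nonnegative distributed control. The domain is planar, the data are $C^\infty$, and strict complementarity and a second order sufficient condition are assumed. We prove that if the $L^2$ error of the control is $O(\varepsilon^\alpha)$ for some $\alpha>5/8$, then its exact order is $\varepsilon^{5/8+1/(4h)}$, up to a power of $|\log\varepsilon|$, for an integer $h\ge2$. Every such $h$ occurs for the Poisson equation on the disc with a polynomial target. There is no logarithmic factor for $3\le h\le21$, and an example has one for $h=22$. We also characterize the solutions for which the best rate, $\varepsilon^{3/4}$, is attained.

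**Key-words:** Optimal control of PDE, central path, exact convergence rates, free boundary, simple singularities.

## 1 Introduction

An interior point method replaces a pointwise constraint by a barrier with weight $\varepsilon>0$ and follows the resulting central path as $\varepsilon\downarrow0$. For the theory in function spaces see [12, 13, 15] and the recent work [3]. The accuracy that can be reached at a given $\varepsilon$ is limited by the distance from the path to the solution.

For control constrained semilinear elliptic problems this distance was estimated by Bonnans and Silva [5], following the ODE results of [1]. With the logarithmic barrier they obtain $O(\sqrt\varepsilon)$. They improve this to $O(\varepsilon^{3/4})$ in $L^2$ when the adjoint state $p_0$ vanishes on finitely many closed curves and grows linearly away from them. Their general bound depends on the measure of the sets $\{|p_0|\le t\}$. The same measure governs Tikhonov regularization, where converse results are known [9, 11]. These works do not determine how the measure can behave for an actual optimal control. For worst-case exponents in a finite dimensional setting see [4].

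Here we ask which rates between the two bounds of [5] can occur. We work in the plane, with smooth data and under the hypotheses of [5]. Above $5/8$ the answer is a discrete series: the exponent of the $L^2$ error is one of
$$\frac58+\frac1{4h}\quad(h=2,3,\dots),\qquad\text{that is}\qquad \frac34,\ \frac{17}{24},\ \frac{11}{16},\ \frac{27}{40},\ \frac23,\ \dots,$$
and each of these values is attained. In the same setting, the geometric assumption of [5] turns out to be necessary for the rate $\varepsilon^{3/4}$, apart from finitely many nondegenerate extrema. In particular that rate fails whenever the free boundary reaches $\partial\Omega$.

For a *smooth* function of two variables, the sublevel exponents greater than $1/2$ are known to be $1/2+1/h$, with $h$ the Coxeter number of a simple singularity. This goes back to Arnold [2] and Varchenko [14]; see also [6, 8]. Our measure computations (Lemma 4) follow that theory. However, the theory does not apply to $p_0$. The optimality system contains the negative part of $p_0$, so even for polynomial data $p_0$ need not be $C^5$, whereas the value of $h$ may depend on terms of arbitrarily high order. Our main work is to expand $p_0$ at a singular point of the free boundary, using half-integer powers and logarithms. The conclusion differs from the smooth one: we exhibit the rate $\varepsilon^{7/11}|\log\varepsilon|^{-1/22}$, which no smooth adjoint state can produce.

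Section 2 states the problem and reduces it to a question about certain functions of one variable, which we call ridges. Section 3 determines their possible orders and deduces the classification, Theorem 10. Section 4 constructs the examples.

## 2 Problem statement and preliminary results

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^\infty$ boundary. Let $f,\bar y\in C^\infty(\bar\Omega)$ and $N>0$, and let $\phi\in C^\infty(\mathbb R)$ be nondecreasing and Lipschitz. The state $y_u$ and the adjoint state $p_u$ of a control $u\in L^2(\Omega)$ vanish on $\partial\Omega$ and solve
$$-\Delta y+\phi(y)=f+u,\qquad -\Delta p+\phi'(y)p=y-\bar y. \tag{1}$$
Let $u_0$, with state $y_0$ and adjoint state $p_0$, be a solution of
$$\text{Min } J_0(u):=\tfrac12\|y_u-\bar y\|_2^2+\tfrac N2\|u\|_2^2\quad\text{subject to } u\ge0 .$$
Setting $q:=-p_0/N$, we have $u_0=q_+:=\max(q,0)$. As in [5], we assume that at every local solution:

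**(H1)** The set $\{p_0=0\}$ has measure zero.

**(H2)** The form $D^2J_0(u_0)$ is coercive on $\{v\in L^2(\Omega);\ v=0 \text{ a.e. on } \{u_0=0\}\}$.

Put $\pi_\varepsilon(z):=\frac12\big(z+\sqrt{z^2+4\varepsilon/N}\big)$. We use the following result [5, Proposition 12, Theorem 20 and Corollary 21]. For small $\varepsilon$, the functional $J_0(u)-\varepsilon\int_\Omega\log u$ has a unique minimizer $u_\varepsilon$ in a fixed $L^2$ ball around $u_0$. Denoting its state and adjoint state by $y_\varepsilon,p_\varepsilon$, one has $u_\varepsilon=\pi_\varepsilon(-p_\varepsilon/N)$ and
$$e(\varepsilon):=\|u_\varepsilon-u_0\|_2=O\big(\|\pi_\varepsilon(q)-q_+\|_2\big). \tag{2}$$

We write $a\asymp b$ if $a/b$ stays between two positive constants, and we set
$$m(t):=\operatorname{meas}\{x\in\Omega;\ |q(x)|\le t\}.$$

**Proposition 1.** *We have $\|y_\varepsilon-y_0\|_{H^2}\asymp e(\varepsilon)$ and $e(\varepsilon)^2\ge c\,\varepsilon\, m(\sqrt\varepsilon)$. If $m(t)\asymp t^\kappa|\log t|^\beta$ as $t\downarrow0$, with $0<\kappa\le1$ and $\beta\in\mathbb R$, then $e(\varepsilon)^2\asymp\varepsilon\, m(\sqrt\varepsilon)$.*

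*Proof.* Subtracting the equations (1) for $u_\varepsilon$ and $u_0$ gives the first assertion and $\|p_\varepsilon-p_0\|_2\le Ce(\varepsilon)$. Since $\pi_\varepsilon$ is 1-Lipschitz,
$$\|\pi_\varepsilon(q)-q_+\|_2\le e(\varepsilon)+N^{-1}\|p_\varepsilon-p_0\|_2\le Ce(\varepsilon).$$
Moreover $\pi_\varepsilon(z)-z_+\asymp\varepsilon/(|z|+\sqrt\varepsilon)$. Together with (2), this yields
$$e(\varepsilon)^2\asymp\varepsilon^2\int_0^\infty m(t)\,(t+\sqrt\varepsilon)^{-3}\,dt,$$
which implies the other assertions. □

The rest of the analysis concerns $m$ and uses only the optimality system. Since $q_+$ is Hölder continuous, Schauder estimates give $y_0\in C^2(\bar\Omega)$ and $q\in C^4(\bar\Omega)$.

Fix a zero of $q$ in $\bar\Omega$ and take it as the origin. At an interior point, let $D$ be a small disc centered there. At a boundary point, flatten $\partial\Omega$ by a conformal map that is smooth up to the boundary, and let $D$ be a small half-disc in $\{x_2>0\}$. (For the imaginary part of this map take a positive harmonic function that vanishes on $\partial\Omega$ near the point, and apply Hopf's lemma.) Measures change by bounded factors. Writing $y$ for $y_0$, we have
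$$\Delta q=F(x,y,q),\qquad \Delta y=G(x,y)-a(x)\,q_+\quad\text{in } D, \tag{3}$$
with $F,G,a$ smooth. At a boundary point, $q=y=0$ on $\{x_2=0\}$.

We use polar coordinates $(r,\theta)$, where $\theta$ ranges over the circle or over $[0,\pi]$. Estimates are meant as $r\downarrow0$, uniformly in $\theta$, and $D$ may be shrunk. The notation $w=O_1(r^K)$ means $|w|+r|\nabla w|=O(r^K)$. **The letter $K$ always denotes an element of $\mathbb N+\frac12$.** Part (i) below is a form of a lemma of Caffarelli and Friedman [7].

**Lemma 2.** (i) *Let $w\in C^1(\bar D)$, with $w=0$ on $\{x_2=0\}$ in the half-disc case. If $\Delta w\in\mathbb R[x]+O(r^K)$, then $w\in\mathbb R[x]+O_1(r^{K+2})$. The new coefficients and remainder are bounded linearly in terms of the given ones and of $\|w\|_\infty$.*

(ii) *If $q_+\in\mathbb R[x]+O(r^K)$, then $y\in\mathbb R[x]+O_1(r^{K+2})$ and $q\in\mathbb R[x]+O_1(r^{K+4})$.*

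*Proof.* (i) The Laplacian maps $x_2^2\,\mathbb R[x]$ onto $\mathbb R[x]$, so we may assume $\Delta w=O(r^K)$. After odd reflection, $D$ is a disc in $\mathbb C$. With $n=K+3/2$, set
$$v(z):=\frac1{2\pi}\int_D E(z/\zeta)\,\Delta w(\zeta)\,d\zeta,\qquad E(z):=\operatorname{Re}\Big(\log(1-z)+\sum_{i=1}^n\frac{z^i}{i}\Big).$$
The kernel is $O(|z|^{n+1})$ at $0$ and $O(|z|^n)$ at infinity. Hence $\int_{\mathbb C}|E(z/\zeta)||\zeta|^Kd\zeta=C|z|^{K+2}$, with the analogous identity for the gradient. Thus $v=O_1(r^{K+2})$. It remains to expand the harmonic function $w-v$ to degree $n$.

(ii) Suppose $y,q\in\mathbb R[x]+O(r^L)$ with $L\in\mathbb N+\frac12$, as is true for $L=\frac12$. By Taylor's formula for $F,G,a$ and by (i), the exponent improves to $L+2$ for $q$ and to $\min(L,K)+2$ for $y$. Iterating gives the result. □

Let $d$ be the order of vanishing of $q$ at the origin, with $d:=4$ if all derivatives up to order three vanish. For $d\le3$ let $P=r^d\Phi(\theta)$ be the leading Taylor term, and write $q=r^d\Psi(r,\theta)$. Since $q\in C^4$,
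$$\partial_\theta^i(\Psi-\Phi)=O(r),\qquad 0\le i\le3. \tag{4}$$
When $d=3$ we have $q_+=O(r^{5/2})$, so Lemma 2 gives
$$q\in\mathbb R[x]+O_1(r^{13/2}),\qquad y\in\mathbb R[x]+O_1(r^{9/2}). \tag{5}$$

Let $\theta_*$ be a zero of $\Phi$ of multiplicity exactly two, and let $\sigma:=\operatorname{sgn}\Phi''(\theta_*)$. Fix a short closed arc $I$ around $\theta_*$, one-sided at an endpoint of $[0,\pi]$, on which $\sigma\Psi_{\theta\theta}\asymp1$. The *ridge* at $\theta_*$ is
$$H(r):=\begin{cases}\min_{\theta\in I}\sigma q(r,\theta)&\text{if $\theta_*$ is not an endpoint,}\\ -r^{-d}\,\partial_\theta q(r,\theta_*)^2&\text{if $\theta_*$ is an endpoint.}\end{cases}$$
In the second case, extend $\Psi$ past the endpoint by its second order Taylor polynomial in $\theta$. The minimum of the extended $\sigma q$ is then comparable to $H$. In both cases, therefore,
$$H=O(r^{d+1}),\qquad \sigma q\ge-C|H|\quad\text{on } I. \tag{6}$$
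We say that $H$ is *flat* if it is $O(r^K)$ for all $K$, and that it has *order* $(k,j)$ if $|H|\asymp r^k|\log r|^j$.

**Lemma 3.** *Suppose $q=Q+O_1(r^K)$ for $\theta\in I$, with $Q$ a polynomial and $K>d$. If $\theta_*$ is not an endpoint, $O(r^K)$ suffices. Then $H=H^Q+O(r^K)$, where $H^Q$, the ridge of $Q$, is analytic at $r=0$. The ridges of one polynomial $Q$ at $\theta_*$ and $\theta_*+\pi$ vanish to the same order.*

*Proof.* The estimate follows from the definition of $H$. The function $Q/r^d$ is analytic in $(r,\theta)$ and equals $\Phi$ at $r=0$. Hence $H^Q$ is analytic, directly at an endpoint and by the implicit function theorem otherwise. The last assertion follows from $Q(r,\theta+\pi)=Q(-r,\theta)$. □

Let $m_D(t)$ be the measure of $\{|q|\le t\}\cap D$.

**Lemma 4.** *If $D$ is small enough, the following hold as $t\downarrow0$.*

(i) *If $d=1$, or if $d=2$ and $P$ is definite, then $m_D\asymp t$. If $d=2$ and $P$ is indefinite, then $m_D\asymp t|\log t|$.*

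(ii) *If $d=3$ and $P$ has no multiple factor, then $m_D\asymp t^{1/2+1/6}$.*

(iii) *If $P$ is the cube of a linear form, then either $m_D\asymp t^{1/2+1/h}$ with $h\in\{12,18,30\}$, or $m_D\ge ct^{1/2}$. The latter also holds if $d=4$.*

(iv) *Suppose $\Phi$ has a double zero. If some ridge is flat, then $m_D\ge c_\delta t^{1/2+\delta}$ for all $\delta>0$. If every ridge has an order $(k,j)$, then $m_D$ is comparable to the largest of the functions*
$$t^{1/2+1/h}\,|\log t|^{-j/h},\qquad h:=(d-1)k .$$

*Proof.* For $d\le 3$ we have $m_D(t)=\int\mu(r,tr^{-d})\,r\,dr$, where $\mu(r,\tau)$ is the length of $\{\theta;\ |\Psi(r,\theta)|\le\tau\}$. By (4), an arc around a simple zero of $\Phi$ contributes $\asymp\min(1,\tau)$ to $\mu$. An arc without zeros contributes only when $\tau\ge c$. Also $m_D\ge ct^{2/d}$ for every $d\ge 1$, because $q=O(r^d)$. This proves (i), (ii) and the case $d=4$.

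(iii) Choose linear coordinates $(\xi,\eta)$ with $P=\eta^3$, and use (5). Consider the monomials $\xi^4,\ \xi^3\eta,\ \xi^5$ in this order, with respective weights $\kappa=\frac14,\frac29,\frac15$. Let $Z$ be the first one that appears in the expansion of $q$, taken with its coefficient. As $\varrho\downarrow0$,
$$\varrho^{-1}q(\varrho^\kappa\xi,\varrho^{1/3}\eta)\to\eta^3+Z\quad\text{in $C^1$ on bounded sets.}$$
The limit has no critical point except the origin. So the dyadic shell $|\xi|^{1/\kappa}+|\eta|^3\asymp\varrho$ contributes at most $C\varrho^{\kappa+1/3}\min(1,t/\varrho)$, while $|q|\le t$ on the shells with $\varrho\le ct$. Summing gives $m_D\asymp t^{\kappa+1/3}$, which corresponds to $h=12,18,30$. If none of the three monomials appears, then $q=O(t)$ for $|\xi|\le t^{1/6}$ and $|\eta|\le t^{1/3}$, whence $m_D\ge ct^{1/2}$.

(iv) Put $z:=r^{-d}|H|$. By uniform convexity of $\sigma\Psi$, extended as above at an endpoint, the contribution $\mu_I$ of $I$ satisfies
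$$\mu_I\le C\min\big(\sqrt\tau,\ \tau/\sqrt z\big),\qquad\text{and}\qquad \mu_I\ge c\sqrt\tau\ \text{ if } z\le c\tau,\ \tau\le1 .$$
Suppose $H$ has order $(k,j)$, so that $k\ge d+1$ by (6). Define $\rho$ by $\rho^k|\log\rho|^j=t$. Since $k+d>4$, the sector over $I$ contributes at most
$$C\int_0^\rho t^{1/2}r^{1-d/2}\,dr+C\int_\rho^{r_0} t\,r^{1-d/2}|H|^{-1/2}\,dr\asymp t^{1/2}\rho^{2-d/2}\asymp t^{1/2+1/h}|\log t|^{-j/h},$$
where $r_0$ is the radius of $D$. Integrating over $c'\rho<r<2c'\rho$, with $c'$ small, gives the matching lower bound. The rest of $D$ contributes $O(t^{2/d})$, which is smaller. If $H$ is flat, the lower bound holds with $\rho=t^{1/k}$ for every $k>d$. □

## 3 Main results

We must now show that ridges have orders, and find which orders are possible. At a boundary point $P$ is divisible by $x_2$. Hence, if $\Phi$ has a double zero, we are in one of the following cases, where $\xi,\eta$ denote independent linear forms:

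- **(A)** $P=\pm\eta^2$; or the point is on the boundary and $P=\pm x_2\eta^2$, with $\eta$ not a multiple of $x_2$.
- **(B)** The point is interior and $P=\xi\eta^2$.
- **(C)** The point is on the boundary and $P=\xi x_2^2$, with $\xi$ not a multiple of $x_2$.

**Proposition 5.** *In case* (A), *either all ridges are flat, or they have a common order $(k,0)$ with $k\in\mathbb N$.*

*Proof.* Suppose $q\in\mathbb R[x]+O_1(r^K)$ with $K>d$, as is true for $K=d+\frac12$. By Lemma 3, either the ridges have a common order $(k,0)$ with $k$ an integer, or they are all $O(r^K)$.

In the second case, note that $P$ has the sign $\sigma$ throughout $D$ and that any simple zero of $\Phi$ is an endpoint, where $\Psi$ vanishes. So (4) and (6) give $\sigma q\ge-Cr^K$ in $D$. Thus $q_+$ equals $q$ or $0$ up to $O(r^K)$, and Lemma 2(ii) allows us to replace $K$ by $K+4$. If this process never stops, the ridges are flat. □

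In cases (B) and (C), $q$ changes sign at leading order and polynomials are no longer sufficient. We use the following three classes.

- $\mathcal L$ is the span of $1$ and of the functions $r^k\log^jr$, with $k\in\frac12\mathbb N$, $k>0$ and $j\in\mathbb N$. A nonzero element of $\mathcal L$ has an order, and has constant sign for small $r$. In particular $\mathcal L$ is totally ordered.
- $\mathcal P$ consists of the functions $\Lambda(\theta,\lambda_1(r),\dots,\lambda_n(r))$, with $\Lambda$ smooth and $\lambda_i\in\mathcal L$.
- For a finite family $\Gamma$ of curves $\theta=\gamma(r)$ in $D$, with $\gamma\in\mathcal L$, the class $\mathcal R(\Gamma)$ consists of the functions that agree with an element of $\mathcal P$ in each sector cut out by these curves. Jumps are allowed.

These are algebras of bounded functions, and $\mathcal P$ contains $\mathbb R[x]$. By Taylor's formula, an element of $\mathcal P$ is a finite sum of *monomials* $r^k\log^jr\;U(\theta)$, up to $O(r^K)$ for any $K$. Likewise, its restriction to a curve $\theta=\gamma(r)$ with $\gamma\in\mathcal L$ belongs to $\mathcal L+O(r^K)$. The logarithms are needed because of resonances, as in Kondrat'ev's theory [10].

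**Lemma 6.** *Suppose that $q,y\in\mathcal R(\Gamma)+O(r^K)$ and that $q_+=\chi q+O(r^K)$ for some $\chi\in\mathcal R(\Gamma)$. Then $q,y\in\mathcal R(\Gamma)+O_1(r^{K+2})$.*

*Proof.* By Taylor's formula, both right hand sides in (3) lie in $\mathcal R(\Gamma)+O(r^K)$. In view of Lemma 2(i), it suffices to find, for each $g\in\mathcal R(\Gamma)$, a $C^1$ function in $\mathcal R(\Gamma)$ whose Laplacian is $g+O(r^K)$ and which vanishes on the flat boundary, if there is one.

We first remove the jumps. Let $A\in\mathcal P$ be the jump of $g$ across a curve $\gamma\in\Gamma$. In the variables $r$ and $s=\theta-\gamma(r)$,
$$r^2\Delta=(r\partial_r-r\gamma'\partial_s)^2+\partial_s^2 .$$
Expand $A$ in monomials $r^k\log^jr\;U(s)$. For each of them solve $V''+(k+2)^2V=U$ with $V(0)=V'(0)=0$. The Laplacian of $r^{k+2}\log^jr\;V(s)$ is the given monomial, plus monomials with larger $k$, or with the same $k$ and smaller $j$. After finitely many steps we obtain $Z\in r^2\mathcal P$, defined near $s=0$, such that $\Delta Z=A+O(r^K)$ and $Z=\partial_sZ=0$ on the curve.

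Let $\zeta(\theta)$ be a cutoff supported in a short arc and equal to $1$ near $\gamma(0)$. The function $\zeta\mathbf 1_{\{s>0\}}Z$ is $C^1$, and its Laplacian lies in $\zeta\mathbf 1_{\{s>0\}}A+\mathcal P+O(r^K)$. In a half-disc, if $\gamma(0)=\pi$, we use $-\mathbf 1_{\{s<0\}}$ instead, which preserves the boundary condition. Doing this for every curve reduces the problem to $g\in\mathcal P$, and hence to one monomial $r^k\log^jr\;U(\theta)$.

Consider the self-adjoint operator $\partial_\theta^2+(k+2)^2$ with periodic or Dirichlet conditions. Split $U=U_0+U_1$, with $U_0$ in its kernel and $U_1=V''+(k+2)^2V$ in its range. The Laplacian of
$$r^{k+2}\Big(\log^jr\;V+\frac{\log^{j+1}r}{2(k+2)(j+1)}\,U_0\Big)$$
is the given monomial plus monomials with the same $k$ and smaller $j$. Induction on $j$ completes the proof. □

To construct $\chi$, we approximate the curves on which $q$ changes sign.

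**Lemma 7.** *Let $d=3$, $\omega\in\frac12\mathbb N$, $K\ge2\omega+\frac72$ and $q\in\mathcal R(\Gamma)+O(r^K)$. Let $q$ vanish on a curve $\theta=\beta(r)$ whose limiting direction is not an endpoint, with $\beta\in\mathcal L+O(r^{\omega+1/2})$. Suppose that, for some $b\neq0$,*
$$\Psi_\theta=br^\omega+O(r^{\omega+1/2})\quad\text{whenever } \theta-\beta=O(r^{\omega+1/2}).$$
*Then there is $\gamma\in\mathcal L$ such that $\gamma-\beta\to0$ and $q=O(r^K)$ between the two curves.*

*Proof.* Start with $\gamma\in\mathcal L$ such that $\gamma-\beta=O(r^{\omega+1/2})$. For small $r$ this curve stays in one closed sector of $\Gamma$, so $q(r,\gamma)=\lambda+O(r^K)$ with $\lambda\in\mathcal L$. By the mean value theorem,
$$b^{-1}r^{-3-\omega}\lambda=(\gamma-\beta)\big(1+O(r^{1/2})\big)+O(r^{K-3-\omega}).$$
The left hand side tends to zero, so it belongs to $\mathcal L$. Subtracting it from $\gamma$ gives a new curve, with error $O(r^{1/2}|\gamma-\beta|+r^{K-3-\omega})$. After finitely many steps $\gamma-\beta=O(r^{K-3-\omega})$. The conclusion follows since $\partial_\theta q=O(r^{3+\omega})$ between the curves. □

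By (4), a simple zero of $\Phi$ that is not an endpoint gives exactly one zero curve of $q$. Lemma 7 applies to it with $\omega=0$.

**Proposition 8.** *In case* (B), *either some ridge is flat, or each of the two ridges has an order $(k,j)$ with $2k,j\in\mathbb N$, and with $j=0$ if $k<11$.*

*Proof.* *Step 1: no logarithm or half-integer appears while both ridges are small.* Let $(\mathcal A_K)$ be the statement that there are polynomials $\ell,W,V,A,B$ such that
$$q=\ell W+\ell_+V+O(r^K),\qquad y=A+\ell_+B+O(r^{K-2}),$$
$$\ell=\xi+O(r^2),\qquad W=\eta^2+O(r^3),\qquad V,B=O(r^3).$$
It holds for $K=7/2$. We show that $(\mathcal A_K)$ implies $(\mathcal A_{K+1})$ if both ridges are $O(r^{K-3})$.

Outside the two arcs $I$, the functions $W$ and $W+V$ are positive. On each of these arcs $\ell$ has the sign $\sigma$, and (6) applies. Hence
$$q_+=\ell_+(W+V)+O(r^{K-3}).$$
Let $\mathcal E$ be the algebra of functions $A_1+\ell_+B_1$, with $A_1,B_1$ polynomials and $B_1=O(r^2)$. By (3), $\Delta y\in\mathcal E+O(r^{K-3})$.

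For a polynomial $Z$ we have $\Delta(\ell_+^3Z)=\ell_+\,MZ$, where $MZ:=\Delta(\ell^3Z)/\ell$. The operator $M$ is the sum of $Z\mapsto\Delta(\xi^3Z)/\xi$ and of terms that raise the degree. The former is bijective on homogeneous polynomials of each degree, being triangular in orthogonal coordinates one of which is $\xi$. So $MZ=B_1$ can be solved to any prescribed order, with $Z=O(r^2)$. Applying Lemma 2(i), first to $y$ and then to $q$, we obtain polynomials such that
$$y=A'+\ell_+^3Z'+O(r^{K-1}),\qquad q=A''+\ell_+^3Z+O(r^{K+1}),\qquad Z,Z'=O(r^2).$$

The polynomial $A''-\ell W$ is $O(r^K)$ on an open cone where $\ell<0$. It therefore vanishes to order $n:=K+\frac12\ge4$. Write its part of degree $n$ as $\xi W_1+\eta^2\ell_1$, with $W_1$ and $\ell_1$ homogeneous of degrees $n-1$ and $n-2$. Then
$$A''=(\ell+\ell_1)(W+W_1)+O(r^{n+1}),\qquad \ell_+^3Z=(\ell+\ell_1)_+\,\ell^2Z+O(r^{n+2}),$$
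and the second identity also holds with $Z'$. This proves $(\mathcal A_{K+1})$.

If the induction never stops, both ridges are flat. Otherwise it stops at some $K_1$, where one ridge, say $H_1$ at $\theta_1$, is $O(r^{K_1-4})$ but not $O(r^{K_1-3})$. On each arc $I$, the function $q$ is a polynomial up to $O(r^{K_1})$. So Lemma 3 and (6) give
$$H_1=br^{k_1}+O(r^{k_1+1}),\qquad b\ne0,\qquad k_1=K_1-\tfrac72\ge4 .$$

*Step 2: the zero curves near $\theta_1$.* If $b>0$ there are none. Suppose $b<0$. Put $\omega:=(k_1-3)/2$ and $\alpha:=|\Phi''(\theta_1)|/2$. Let $c(r)$ be the analytic critical point in $\theta$ of the polynomial that approximates $q$. For bounded $s$, at $\theta=c(r)+r^\omega s$,
$$\sigma\Psi=r^{2\omega}\big(b+\alpha s^2+O(r^{1/2})\big),\qquad \sigma\Psi_{\theta\theta}=2\alpha+O(r^{1/2}).$$
By convexity, $\Psi$ has exactly two zeros in $I$, namely
$$\beta_\pm=c(r)\pm\sqrt{|b|/\alpha}\;r^\omega+O(r^{\omega+1/2}).$$
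Apply Rolle's theorem to $\sigma\Psi-\alpha(\theta-\beta_+)(\theta-\beta_-)$. It shows that $\sigma\Psi_\theta=\pm2\sqrt{\alpha|b|}\,r^\omega+O(r^{\omega+1/2})$ whenever $\theta-\beta_\pm=O(r^{\omega+1/2})$. Thus Lemma 7 applies to $\beta_\pm$ for all $K\ge k_1+\frac12$.

*Step 3: the second ridge $H_2$, at $\theta_2=\theta_1+\pi$.* Suppose that $q,y\in\mathcal R(\Gamma)+O(r^K)$ for some $K\ge K_1-2$, and that no curve of $\Gamma$ tends to $\theta_2$. This is true for $K=K_1-2$ by $(\mathcal A_{K_1})$. Indeed, $\{\ell=0\}$ consists of two arcs on which $\theta$ is analytic in $r$, and these can be replaced by Taylor polynomials of high degree.

On the arc around $\theta_2$ we then have, using (4),
$$\Psi=\Phi(\theta)+\sum_i\lambda_i(r)U_i(\theta)+O(r^{K-3}),$$
where the sum is finite, the $U_i$ are smooth, and the $\lambda_i\in\mathcal L$ tend to zero. By the implicit function theorem, the minimum of $\sigma(\Phi+\sum\lambda_iU_i)$ is a smooth function of $(\lambda_i)$. Hence $H_2\in\mathcal L+O(r^K)$. If $H_2$ is not $O(r^K)$, it has an order $(k,j)$ with $2k,j\in\mathbb N$, and we stop.

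Otherwise $\sigma q\ge-Cr^K$ near $\theta_2$, by (6). Elsewhere $q$ changes sign only across the two curves given by the simple zeros of $\Phi$ and, if $b<0$, across $\beta_\pm$. Add to $\Gamma$ the approximations of these curves given by Lemma 7. The indicator function $\chi$ of a suitable union of sectors then satisfies $q_+=\chi q+O(r^K)$, and Lemma 6 replaces $K$ by $K+2$. If this never stops, $H_2$ is flat.

*Step 4: logarithms.* Suppose $H_2$ has order $(k,j)$ with $j>0$. If $k_1\le6$, then (5) and Lemma 3 would give $H_2$ the order $(k_1,0)$. So $k_1\ge7$ and $K_1\ge21/2$. Since $H_2$ is analytic up to $O(r^{K_1})$ and $j>0$, it must itself be $O(r^{K_1})$. Thus $k>21/2$, that is, $k\ge11$. □

**Proposition 9.** *In case* (C), *each ridge is flat or has an order $(k,j)$ with $k,j\in\mathbb N$, and with $j=0$ if $k<11$.*

*Proof.* We describe the argument at $\theta=0$. It is carried out simultaneously and symmetrically at $\theta=\pi$. Put
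$$\psi(r,\theta):=\frac{\Psi(r,\theta)}{\theta}=\int_0^1\Psi_\theta(r,s\theta)\,ds,\qquad b:=\tfrac12\Phi''(0).$$
By (4), $\psi(r,0)=O(r)$ and $\psi_\theta=b+O(r+\theta)$. Let $\beta(r)$ be the zero of $\psi(r,\cdot)$ in $I$ if $\psi(r,0)/b<0$, and let $\beta(r):=0$ otherwise. Then $\beta=O(r)$. On $I$, $\sigma q$ is negative for $0<\theta<\beta$ and positive for $\theta>\beta$.

We prove by induction that, for arbitrarily large $K$, we have $q,y\in\mathcal R(\Gamma)+O_1(r^K)$ for a family $\Gamma$ whose curves tending to $0$ lie strictly above $\beta$. By (5), this holds for $K=7/2$ and $\Gamma=\emptyset$.

Assume that it holds for $K$. Let $\bar\gamma$ be the lowest curve of $\Gamma$, or a small positive constant if $\Gamma=\emptyset$. Let $\gamma\in\mathcal L$ satisfy $0\le\gamma\le\bar\gamma$ and $\gamma=O(r^{1/2})$. The integral defining $\psi(r,\gamma)$ involves only the sector adjacent to the boundary, so
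$$\psi(r,\gamma)=\lambda+O(r^{K-3})\quad\text{with } \lambda\in\mathcal L. \tag{7}$$
Let $\gamma^*$ be the projection of $\gamma-\lambda/b$ onto $[0,\bar\gamma]$. It belongs to $\mathcal L$ because $\mathcal L$ is totally ordered. Since $\beta$ is the projection of $\beta-\psi(r,\beta)/b$ onto the same interval,
$$|\gamma^*-\beta|\le Cr^{1/2}|\gamma-\beta|+Cr^{K-3}.$$
Starting from $\gamma=0$, finitely many steps give $\gamma-\beta=O(r^{K-3})$. Adding a large multiple of $r^{K-3}$, we can also arrange that $\gamma>\beta$. Between these two curves $q=O(r^K)$.

Add to $\Gamma$ this curve, its counterpart at $\pi$, and the curve that Lemma 7 provides at the simple zero of $\Phi$. The indicator of a union of sectors again serves as $\chi$, and Lemma 6 completes the induction.

Taking $\gamma=0$ in (7) shows that $\partial_\theta q(r,0)\in\mathcal L+O(r^K)$ for all $K$. So this function is flat or has an order $(k',j')$, and accordingly $H$ is flat or has order $(2k'-3,2j')$. If $j'>0$, then (5) forces $k'>13/2$. Hence $k'\ge7$ and $2k'-3\ge11$. □

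We call *critical zero* a point of $\bar\Omega$ at which $p_0$ and $\nabla p_0$ both vanish.

**Theorem 10.** *Let $\Omega\subset\mathbb R^2$ and the data be smooth as in Section 2, and assume* (H1) *and* (H2). *Then, as $\varepsilon\downarrow0$, the error $e(\varepsilon)=\|u_\varepsilon-u_0\|_2$ satisfies exactly one of the following:*

(a) $e(\varepsilon)\asymp\varepsilon^{3/4}$.

(b) $e(\varepsilon)\asymp\varepsilon^{3/4}|\log\varepsilon|^{1/2}$.

(c) $e(\varepsilon)\asymp\varepsilon^{\frac58+\frac1{4h}}\,|\log\varepsilon|^{-\frac j{2h}}$ *for some integers $h\ge3$ and $j\ge0$, with $j=0$ if $h\le21$.*

(d) $\varepsilon^{-\alpha}e(\varepsilon)\to\infty$ *for every $\alpha>5/8$.*

*Case* (a) *holds if and only if $D^2p_0$ is definite at every critical zero. Case* (b) *holds if and only if $D^2p_0$ is nonsingular at every critical zero and indefinite at one of them at least. The same statements hold for $\|y_\varepsilon-y_0\|_{H^2}$.*

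*Proof.* The zero set of $q$ is compact and contains $\partial\Omega$. Cover it by finitely many neighborhoods in which Lemma 4 applies. Then $m$ is comparable to the largest of the corresponding functions $m_D$.

A zero with nonzero gradient or with definite Hessian contributes $\asymp t$. A nondegenerate saddle contributes $\asymp t|\log t|$. At any other zero, Lemma 4 and Propositions 5, 8 and 9 leave two possibilities. Either $m_D\ge c_\delta t^{1/2+\delta}$ for all $\delta>0$, or
$$m_D\asymp t^{1/2+1/h}|\log t|^{-j/h}$$
with $h$ and $j$ as in (c). Indeed, in Lemma 4(iv) the number $h=(d-1)k$ is an integer, because half-integer values of $k$ can arise only for $d=3$. Moreover $j>0$ requires $d=3$ and $k\ge11$. Proposition 1 converts these alternatives into (a)–(d). □

**Corollary 11.** *Under the assumptions of Theorem 10:*

(i) *We always have $e(\varepsilon)\ge c\,\varepsilon^{3/4}$. If $e(\varepsilon)=o(\varepsilon^{17/24})$, then $e(\varepsilon)=O(\varepsilon^{3/4}|\log\varepsilon|^{1/2})$.*

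(ii) *The estimate $e(\varepsilon)=O(\varepsilon^{3/4})$ holds if and only if $\{p_0=0\}$ is the disjoint union of finitely many closed $C^4$ curves on which $\nabla p_0\ne0$ and of finitely many nondegenerate interior extrema.*

(iii) *If the normal derivative of $p_0$ vanishes somewhere on $\partial\Omega$, then $e(\varepsilon)\ge c\,\varepsilon^{3/4}|\log\varepsilon|^{1/2}$.*

*Proof.* Assertion (i) is read off from the theorem. At a critical zero on $\partial\Omega$ the tangential second derivative vanishes, so the Hessian is not definite. This gives (iii). For (ii), critical zeros with definite Hessian are therefore interior, and they are isolated in the compact zero set. The implicit function theorem describes the rest of that set. □

## 4 Examples

In this section $\phi=0$ and $f=0$. The problem is strictly convex and (H2) holds. In each example $m(t)\to0$, which gives (H1). Let $S:=(-\Delta)^{-1}$ with Dirichlet conditions. The optimality system becomes
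$$q+N^{-1}S^2q_+=N^{-1}S\bar y. \tag{8}$$
For instance, $q=|x|^2-1$ on the unit disc corresponds to the target $\bar y=-4N$ and falls in case (a).

### 4.1 Prescribing a singularity

Let $0\in\bar\Omega$, and assume that $\partial\Omega$ is flat near $0$ if $0\in\partial\Omega$. Fix integers $2\le\nu\le n\le\nu+3$. Let $X$ be the space of continuous functions on $\bar\Omega$ with finite norm $\|g\|_X:=\sup r^{-\nu}|g|$.

For $g\in X$, two applications of Lemma 2(i) give $S^2g=\mathcal Tg+O_1(r^{n+1/2})$, where $\mathcal Tg$ is a polynomial of degree at most $n$ that depends linearly and continuously on $g$. Fix a smooth function $\zeta=1+O(r^{n+1})$ such that every $\zeta\,\mathcal Tg$ vanishes on $\partial\Omega$. Set $\mathcal Kg:=S^2g-\zeta\,\mathcal Tg$. This is a bounded operator on $X$.

**Lemma 12.** *Let $T\in C^\infty(\bar\Omega)$ vanish on $\partial\Omega$, with $T_+\in X$. For large $N$ there is a smooth target for which $q=T+w$, where*
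$$w=-N^{-1}\mathcal Kq_+,\qquad |w|+r|\nabla w|\le CN^{-1}r^{n+1/2},\qquad \|w\|_{C^4}\le CN^{-1}.$$
*If $T$ and $\zeta$ are polynomials, so is the target.*

*Proof.* For large $N$, the map $w\mapsto-N^{-1}\mathcal K(T+w)_+$ is a contraction of $X$. At its fixed point, $q_+=(T+w)_+$ is bounded in $X$ uniformly in $N$, which gives the first estimate. Hence $q_+$ is uniformly Lipschitz, and the second estimate follows from Schauder theory. Finally, (8) holds with $\bar y:=-\Delta(NT+\zeta\,\mathcal Tq_+)$. □

### 4.2 Every exponent occurs

**Theorem 13.** *Let $\Omega$ be the unit disc and let $h\ge2$ be an integer. For all large $N$ there is a polynomial target such that $e(\varepsilon)\asymp\varepsilon^{3/4}|\log\varepsilon|^{1/2}$ if $h=2$, and $e(\varepsilon)\asymp\varepsilon^{5/8+1/(4h)}$ if $h\ge3$.*

*Proof.* Apply Lemma 12 with $\nu=n=h$, $\zeta=1-r^{2h}$ and
$$T=(1-r^2)\big(x_1^h-2^hx_1^{2h}-x_2^2\big).$$
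The second factor is nonnegative only within the square $|x_1|,|x_2|\le\frac12$, and its only critical zero is the origin. It follows that $|T|+|\nabla T|\ge cr^{h-1}$ on $\bar\Omega$. For large $N$, the origin is therefore the only critical zero of $q$.

If $h=2$, it is a nondegenerate saddle. If $h\ge3$, then $P=-x_2^2$, and since $T$ is even in $x_2$, the ridges are $-T(\pm r,0)+O(r^{h+1/2})$. They have order $(h,0)$. Lemma 4 and Proposition 1 give the result. □

### 4.3 A logarithmic factor at $h=22$

**Theorem 14.** *There is a smooth planar domain such that, for all large $N$, some smooth target gives*
$$e(\varepsilon)\asymp\varepsilon^{7/11}\,|\log\varepsilon|^{-1/22}.$$

*Proof.* Let $\Omega$ be the square $(-1,1)\times(0,2)$ with slightly rounded corners. Let $\delta$ be a smooth function that is positive in $\Omega$, vanishes on $\partial\Omega$ with nonzero gradient, and equals $x_2$ near the origin. Apply Lemma 12 with $\nu=3$, $n=6$, a cutoff $\zeta$ equal to $1$ near the origin, and
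$$T=\delta\,x_1\,(x_2-x_1^5).$$
At the origin $P=x_1x_2^2$, so we are in case (C). Uniformly in $N$, we have $q_+=g+O(r^4)$, where
$$g:=(x_1)_+x_2^2=r^3\sum_{i\ge1}b_i\sin i\theta,\qquad b_i=\frac2\pi\int_0^{\pi/2}\sin^2\theta\,\cos\theta\,\sin i\theta\,d\theta .$$
In particular $b_5=-\frac1{6\pi}$ and $b_7=\frac1{30\pi}$. We use the identity
$$\Delta^2(r^\lambda\sin i\theta)=(\lambda^2-i^2)\big((\lambda-2)^2-i^2\big)r^{\lambda-4}\sin i\theta$$
and its derivative in $\lambda$, both at $\lambda=7$. They show that
$$U:=r^7\log r\Big(\frac{b_5}{240}\sin5\theta-\frac{b_7}{336}\sin7\theta\Big)+r^7\sum_{i\ne5,7}\frac{b_i\sin i\theta}{(49-i^2)(25-i^2)}$$
satisfies $\Delta^2U=g$, with $U=\Delta U=0$ on $\{x_2=0\}$.

Apply Lemma 2(i) to $Sq_++\Delta U$, and then to $S^2q_+-U$. This gives $S^2q_+-U\in\mathbb R[x]+O_1(r^{15/2})$, and hence $\mathcal Kq_+=U+O_1(r^7)$, uniformly in $N$. Since $(b_5-b_7)/48=-1/(240\pi)$, we obtain
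$$\partial_2q(x_1,0)=-x_1^6\Big(1+\frac{\big|\log|x_1|\big|}{240\pi N}+O(N^{-1})\Big). \tag{9}$$
For large $N$, both ridges thus have order $(11,2)$. This corresponds to $h=22$ and $j=2$.

It remains to check the other zeros. The estimate (4) is uniform in $N$. So, in a punctured half-disc of fixed radius, a critical zero must lie over one of the two arcs $I$. There $\sigma\Psi$ is strictly convex and vanishes at the endpoint, so the critical zero would have to be that endpoint. This is excluded by (9).

Outside this half-disc, the only critical zeros of $T$ are $(0,2)$ and $(1,1)$, and both are nondegenerate. As $q\to T$ in $C^2$, all critical zeros of $q$ in this region are nondegenerate for large $N$. Together with the regular zeros, they contribute $O(t|\log t|)$. Therefore $m(t)\asymp t^{6/11}|\log t|^{-1/11}$, and Proposition 1 applies. □

*Remark.* If $q$ is $C^\infty$, Lemma 3 shows that each ridge is flat or has $j=0$. So the rate in Theorem 14 is due to the limited regularity of the adjoint state. The theorem also shows that the bound $h\le21$ in Theorem 10 is optimal.

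### 4.4 The role of smoothness

On the unit disc take $q=-(1-r^2)(x_2^2+|x_1|^\lambda)$ and $\bar y=-N\Delta q$, with $\lambda>2$ real. Then (8) holds and $m(t)\asymp t^{1/2+1/\lambda}$. Proposition 1, which only needs a bounded target, gives $e(\varepsilon)\asymp\varepsilon^{5/8+1/(4\lambda)}$. The target is $C^k$ when $\lambda>k+2$. Thus no finite degree of smoothness can replace $C^\infty$ in Theorem 10. The choice $q=-(1-r^2)x_2^2$ shows that case (d) occurs.

*Remark.* We have not classified the rates within case (d), nor determined all the pairs $(h,j)$ with $j>0$ that occur.
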